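# Homogeneous Second-Order Descent Ascent without Concavity: Optimal Complexity under a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang proved that their homogeneous second-order descent ascent (HSDA) algorithm finds an $\mathcal O(\varepsilon,\sqrt\varepsilon)$-second-order stationary point of a nonconvex-strongly concave minimax problem in $\mathcal O(\kappa^{3/2}\varepsilon^{-3/2})$ outer iterations. The best later bound, $\tilde{\mathcal O}(\kappa^{3/4}\varepsilon^{-3/2})$ oracle calls, also needs strong concavity. We drop both concavity and Lipschitz continuity of the gradient. We assume a Lipschitz Hessian, weak convexity in $x$, and a Łojasiewicz inequality with exponent $\theta\in[1/2,1]$ in $y$. For $\theta=1/2$, a coupled variant of HSDA finds a second-order stationary point in $\mathcal O(\bar\kappa^{3/4}\varepsilon^{-3/2})$ calls plus an additive logarithm, where $\bar\kappa\le\kappa$ involves only the negative curvature in $x$. The order $\varepsilon^{-3/2}$ persists for all $\theta<2/3$. For $\theta\ge2/3$, a proximal variant finds a first-order stationary point in $\mathcal O(\varepsilon^{-3\theta})$ calls. For $\theta>2/3$ we prove that no randomized second-order algorithm has a smaller exponent. The optimal exponent therefore jumps from $3/2$ to $2$ as $\theta$ crosses $2/3$.

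## 1 Introduction

We study the unconstrained minimax problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{P}$$
where $f$ is twice continuously differentiable and need not be convex in $x$ or concave in $y$. The value function and the inner gap are
$$\mathcal F(x):=\sup_yf(x,y),\qquad h(x,y):=\mathcal F(x)-f(x,y).$$
Problems of this form arise in adversarial and robust learning. When the adversary is nonlinear or overparameterized, $\nabla^2_{yy}f$ can be singular or indefinite. A standard substitute for strong concavity is then the Łojasiewicz inequality $2\mu h\le\|\nabla_yf\|^{1/\theta}$. The case $\theta=1/2$ is the Polyak–Łojasiewicz (PL) inequality.

First-order methods have been analyzed under all of these conditions. Let $\nabla f$ be $\ell_1$-Lipschitz and $\kappa=\ell_1/\mu$. The complexity is $\tilde\Theta(\sqrt\kappa\,\varepsilon^{-2})$ under strong concavity [8, 20], and $\Theta(\kappa\varepsilon^{-2})$ for deterministic methods under the PL inequality [15, 12]. For $\theta\in(1/2,1)$, Li, Zhu and So [7] obtained $\mathcal O(\varepsilon^{-4\theta})$.

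For second-order methods, the global guarantees for the value function that we know of require concavity. Under strong concavity, cubic regularization [3, 9] and trust-region methods [16] reach a second-order stationary point in $\mathcal O(\varepsilon^{-3/2})$ iterations, and Ma, Xiao and Zhang [10] gave a single-loop Newton method. The HSDA algorithm of Chen, Xu and Zhang [2] solves one eigenvalue problem per iteration. Their main theorem [2, Theorem 2.1] gives $\mathcal O(\kappa^{3/2}\varepsilon^{-3/2})$ iterations, each with $\tilde{\mathcal O}(\sqrt\kappa)$ ascent steps. Zhou, Chen, Luo and Liu [21] reduced the total to $\tilde{\mathcal O}(\kappa^{3/4}\varepsilon^{-3/2})$ oracle calls by working with the Moreau envelope. Zhang et al. [19] obtained the same bound for first-order stationarity, and both papers prove lower bounds of this order. For concave inner problems on a compact set, Guo and Xu [5] showed that the complexity is $\Theta(\varepsilon^{-18/7})$.

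This leaves open how much inner structure the rate $\varepsilon^{-3/2}$ requires, and what replaces it when that structure is absent.

### 1.1 Contributions

We answer both questions on the scale of Łojasiewicz exponents.

| Inner problem | Criterion | Upper bound | Lower bound |
|---|---|---|---|
| strongly concave | second-order | $\tilde{\mathcal O}(\kappa^{3/4}\varepsilon^{-3/2})$ [21] | $\Omega(\kappa^{3/4}\varepsilon^{-3/2})$ [19, 21] |
| nonconcave, $\theta=1/2$ | second-order | $\mathcal O(\bar\kappa^{3/4}\varepsilon^{-3/2})$, Theorem 2.1 | $\Omega(\bar\kappa^{3/4}\varepsilon^{-3/2})$ [19, 21] |
| nonconcave, $\theta<2/3$ | second-order | $\mathcal O(\varepsilon^{-3/2})$, Corollary 2.1 | $\Omega(\varepsilon^{-3/2})$ [1] |
| nonconcave, $\theta>2/3$ | Moreau envelope | $\mathcal O(\varepsilon^{-3\theta})$, Theorem 3.1 | $\varepsilon^{-3\theta+\beta}$ for all $\beta>0$, Theorem 4.1 |

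Here $\bar\kappa=\max\{1,\ell/\mu\}$, where $\nabla^2_{xx}f\succeq-\ell I$. Theorem 2.1 applies to every problem covered by [2] or [21]. On those problems its leading term has no logarithmic factor, and $\bar\kappa$ can be arbitrarily smaller than $\kappa$. All the upper bounds use one iteration, which costs one oracle call and one homogenized eigenvalue problem.

At $\theta=2/3$ the upper bound is $\mathcal O(\varepsilon^{-2})$. There we prove that the exponent is optimal only among bounds that are polynomial in $1/\mu$.

**Notation.** Norms are Euclidean or spectral, $\|s\|_W^2=s^\top Ws$, and $t_+=\max\{t,0\}$. We write $z=(x,y)$ and use $[a;b]$ for vertical concatenation. An oracle call returns $f$, $\nabla f$ and $\nabla^2f$ at one point. The starting point is $z_0=(x_0,y_0)$, and
$$\Delta:=\mathcal F(x_0)-\inf\mathcal F+h(z_0).$$

## 2 A Coupled Homogeneous Second-Order Descent Ascent Algorithm

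HSDA applies the homogenized subproblem of Zhang et al. [18] to the Schur complement of $\nabla^2f$, which is undefined when $\nabla^2_{yy}f$ is singular. Our coupled algorithm (CHSDA) regularizes this matrix and moves $x$ and $y$ together.

We state it for a general objective $\phi(x,y)$ with a $\rho$-Lipschitz Hessian and a radius $r>0$. Replacing $\phi(z)$ by $\phi(rz)/(\rho r^3)$ gives $\rho=r=1$, and the formulas below use these units. An iteration has two components.

- **A regularized response of $y$.** With all derivatives taken at $z_t=(x_t,y_t)$, set
$$\begin{aligned}D_t&=2I-\nabla^2_{yy}\phi,& q_t&=D_t^{-1}\nabla_y\phi,& J_t&=D_t^{-1}\nabla^2_{yx}\phi,\\ g_t&=\nabla_x\phi+\nabla^2_{xy}\phi\,q_t,& H_t&=\nabla^2_{xx}\phi+\nabla^2_{xy}\phi\,J_t,& W_t&=I+J_t^\top J_t.\end{aligned}\tag{2.1}$$
A step $s$ in $x$ is accompanied by the step $q_t+J_ts$ in $y$. The term $J_ts$ is a regularized form of the ridge-following correction of [14].

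- **A homogenized subproblem in the joint metric.** Since $\|s\|_{W_t}=\|[s;J_ts]\|$, we solve
$$-\delta_t=\min_{\|u\|_{W_t}^2+v^2=1}\begin{bmatrix}u\\v\end{bmatrix}^\top\begin{bmatrix}H_t&g_t\\g_t^\top&-9\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}.\tag{2.2}$$

**Algorithm 1 (CHSDA)**

> **Step 1.** Input $\phi$, $(x_0,y_0)$, $\rho$ and $r$. Rescale so that $\rho=r=1$.
>
> **Step 2.** Starting from $y_0$, run Steps 3–5 on $y\mapsto-\phi(x_0,y)$, regarded as an objective with no maximization variable. In this run $g_t$ and $H_t$ are its gradient and Hessian, and $W_t=I$. Call the result $y_1$, and set $x_1=x_0$ and $t=1$.
>
> **Step 3.** Compute (2.1) and a solution $[u_t;v_t]$ of (2.2) with $v_t\ge0$.
>
> **Step 4.** Set $s_t=u_t/\max\{\|u_t\|_{W_t},v_t\}$ and $w_t=q_t+J_ts_t$.
>
> **Step 5.** If $\|u_t\|_{W_t}<v_t$ and $\delta_t<18$, return $\bar z=z_t+(s_t,\;w_t+\delta_tD_t^{-1}J_ts_t)$. Otherwise set $z_{t+1}=z_t+(s_t,w_t)$, increase $t$, and go to Step 3.

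The numerical constants have not been optimized.

### 2.1 Complexity Analysis

**Assumption 2.1.** There are $\rho,\ell,\mu>0$, $\bar\eta\in(0,\infty]$ and $\theta\in[1/2,1]$ such that:

1. $\nabla^2f$ is $\rho$-Lipschitz.
2. $\nabla^2_{xx}f\succeq-\ell I$ everywhere.
3. $\mathcal F$ is finite and bounded below.
4. $2\mu\,h(x,y)\le\|\nabla_yf(x,y)\|^{1/\theta}$ whenever $\|\nabla_yf(x,y)\|\le\bar\eta$.

The hypotheses of [2] imply these with $\theta=1/2$, $\bar\eta=\infty$, $\ell\le\ell_1$ and $\rho\le2\ell_2$, where $\ell_2$ is the Lipschitz constant of the Hessian blocks.

The first two lemmas describe the maximizers. Facts of this kind are known [6, 11, 13]. We include proofs because our hypotheses differ.

**Lemma 2.1.** Let Assumption 2.1 hold with $\theta<1$. If $\|\nabla_yf(x,y)\|\le\bar\eta$, then $f(x,\cdot)$ has a maximizer $y^*$ with
$$\|y-y^*\|\le\frac{h(x,y)^{1-\theta}}{(1-\theta)(2\mu)^\theta}.$$
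For $\theta=1/2$ this is at most $\|\nabla_yf(x,y)\|/\mu$. Moreover, $\mathcal F$ is differentiable, and $\nabla\mathcal F(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$.

*Proof.* Along the flow $\dot y=\nabla_yf(x,y)$ the gap decreases, so $(2\mu h)^\theta\le\bar\eta$ throughout. Hence $\|\nabla_yf\|\ge(2\mu h)^\theta$ throughout. While $h>0$,
$$-\tfrac{d}{dt}h^{1-\theta}=(1-\theta)h^{-\theta}\|\nabla_yf\|^2\ge(1-\theta)(2\mu)^\theta\|\dot y\|.$$
The length of the trajectory thus obeys the stated bound. Its limit is stationary, and is a maximizer by Assumption 2.1(4).

A smooth function that is bounded above has points with arbitrarily small gradient, so maximizers exist for every $x$. Finally, $\|\nabla_yf(x+s,y^*)\|=\mathcal O(\|s\|)$ gives $0\le h(x+s,y^*)=\mathcal O(\|s\|^{1/\theta})=o(\|s\|)$. ∎

**Lemma 2.2.** Let Assumption 2.1 hold with $\theta=1/2$. Let $y^*$ maximize $f(x,\cdot)$, and put $B_*=\nabla^2_{xy}f(x,y^*)$ and $C_*=-\nabla^2_{yy}f(x,y^*)$. Let $\Pi$ be the orthogonal projector onto $\ker C_*$. Then $C_*\succeq\mu(I-\Pi)$ and $\Pi B_*^\top=0$. Moreover, $\mathcal F$ is twice differentiable, and
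$$s^\top\nabla^2\mathcal F(x)s\ge[s;w]^\top\nabla^2f(x,y^*)[s;w]\qquad\text{for all }s,w.\tag{2.3}$$

*Proof.* We have $C_*\succeq0$. Let $e$ be a unit eigenvector with eigenvalue $\lambda>0$. Assumption 2.1(4) at $y^*+te$ gives $\mu\lambda t^2\le\lambda^2t^2+\mathcal O(t^3)$, so $\lambda\ge\mu$.

For small $s$, Lemma 2.1 gives a maximizer $y^*+w$ of $f(x+s,\cdot)$ with $\|w\|=\mathcal O(\|s\|)$. Its stationarity reads $B_*^\top s=C_*w+\mathcal O(\|s\|^2)$. Hence $\Pi B_*^\top=0$, that is, $B_*=B_*C_*^\dagger C_*$. It follows that
$$\nabla\mathcal F(x+s)=\nabla\mathcal F(x)+\big(\nabla^2_{xx}f(x,y^*)+B_*C_*^\dagger B_*^\top\big)s+\mathcal O(\|s\|^2).$$
Inequality (2.3) holds because $t\mapsto h(x+ts,y^*+tw)$ is minimized at $t=0$. ∎

Algorithm 1 needs the Łojasiewicz inequality at only one scale. We call $\phi$ *$r$-admissible* if its Hessian is $\rho$-Lipschitz, $\Phi(x):=\sup_y\phi(x,y)$ is finite and bounded below, and
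$$\|\nabla_y\phi(x,y)\|\le300\rho r^2\quad\Longrightarrow\quad\Phi(x)-\phi(x,y)\le\rho r^3/3.\tag{2.4}$$
We first treat the iterations that do not stop.

**Lemma 2.3.** Let $\rho=r=1$, let $\phi$ be admissible, and suppose $\|\nabla_y\phi(z_t)\|\le300$. Then $D_t\succeq I$ and $\|q_t\|\le1/2$. If Step 5 does not stop, then
$$\|z_{t+1}-z_t\|\le3/2,\qquad\phi(z_{t+1})\le\phi(z_t)-1,\qquad\|\nabla_y\phi(z_{t+1})\|\le5.$$

*Proof.* We omit the index $t$. By (2.4) and Taylor's theorem,
$$\nabla_y\phi^\top w+\tfrac12w^\top\nabla^2_{yy}\phi\,w\le\tfrac13+\tfrac16\qquad(\|w\|\le1).$$
Adding this for $w$ and $-w$ gives $\nabla^2_{yy}\phi\preceq I$, so $D\succeq I$.

The function $\varphi(w)=\nabla_y\phi^\top w-\frac12w^\top Dw$ is at most $\frac12-\|w\|^2$ on the unit ball. It is therefore negative on the unit sphere. It is nonnegative on the segment from $0$ to $2q$. Hence $\|q\|<1/2$ and $\varphi(q)\le1/2$.

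Let $Q(s,w)$ be the second-order Taylor polynomial of $\phi(z_t+(s,w))-\phi(z_t)$, and let $\mathcal M(s)=g^\top s+\frac12s^\top Hs$. For $w=q+Js$, substitution gives
$$Q(s,w)=\varphi(q)+\mathcal M(s)+\|w\|^2,\qquad\nabla_sQ=g+Hs,\qquad\nabla_wQ=2w.\tag{2.5}$$
The optimality conditions of the eigenvalue problem (2.2) give
$$H+\delta W\succeq0,\qquad\delta\ge9,\qquad(H+\delta W)u=-vg,\qquad g^\top u=(9-\delta)v.\tag{2.6}$$
Put $v'=v/\max\{\|u\|_W,v\}\in[0,1]$. By (2.6), the step $s$ of Step 4 satisfies
$$\mathcal M(s)=v'\big(1-\tfrac{v'}2\big)(9-\delta)-\tfrac\delta2\|s\|_W^2.$$
If $\|u\|_W\ge v$, then $\|s\|_W=1$ and $\mathcal M(s)\le-9/2$. Otherwise $v'=1$, and $\delta\ge18$ because Step 5 does not stop. Again $\mathcal M(s)\le-9/2$.

Since $\|(s,w)\|\le\|s\|_W+\|q\|\le3/2$, Taylor's theorem and (2.5) give
$$\phi(z_{t+1})-\phi(z_t)\le\tfrac12-\tfrac92+\tfrac94+\tfrac9{16}<-1,\qquad\|\nabla_y\phi(z_{t+1})\|\le3+\tfrac98<5.\qquad∎$$

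At the last iteration, $g_t+H_ts_t$ is small only in the norm dual to $\|\cdot\|_{W_t}$. The extra move of $y$ in Step 5 turns this into a Euclidean bound that does not involve $\|J_t\|$.

**Lemma 2.4.** Under the hypotheses of Lemma 2.3, suppose Step 5 stops. Then $\|\bar z-z_t\|\le20$, $\|\nabla\phi(\bar z)\|\le300$, and
$$[s;J_ts]^\top\nabla^2\phi(z_t)[s;J_ts]\ge-18\,\|[s;J_ts]\|^2\qquad\text{for all }s.\tag{2.7}$$

*Proof.* The left side of (2.7) equals $s^\top Hs+2\|Js\|^2$, so (2.6) proves (2.7).

Now let $s=s_t$, $w=w_t$ and $w'=w+\delta D^{-1}Js$. Then $\|(s,w')\|\le3/2+18<20$. We have $g+Hs=-\delta Ws$ and $\nabla^2_{xy}\phi\,D^{-1}=J^\top$. Therefore
$$\nabla_sQ(s,w')=-\delta Ws+\delta J^\top Js=-\delta s,\qquad\nabla_wQ(s,w')=Dw-(D-2I)w'=-\delta Js+2w'.$$
Hence $\|\nabla\phi(\bar z)\|\le18+40+20^2/2<300$. ∎

**Lemma 2.5.** If $\phi$ is $r$-admissible, Algorithm 1 returns $\bar z$ with $\|\nabla\phi(\bar z)\|\le300\rho r^2$ after at most
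$$3+\frac{[\Phi(x_0)-\phi(x_0,y_0)]+[\Phi(x_0)-\inf\Phi]}{\rho r^3}$$
oracle calls. Each call moves the iterate by at most $20r$.

*Proof.* Take $\rho=r=1$. The objective in Step 2 is admissible because it has no maximization variable. By Lemmas 2.3 and 2.4, that step makes at most $1+\Phi(x_0)-\phi(x_0,y_0)$ calls and ends with $\|\nabla_y\phi(z_1)\|\le300$.

By induction, Lemma 2.3 applies to all later iterates. Their values start at or below $\Phi(x_0)$ and drop by at least $1$ per step. By (2.4) they are at least $\inf\Phi-1/3$. Lemma 2.4 applies to the final call. ∎

We also use Algorithm 1 with the two variables exchanged. For a center $c\in\mathbb R^n$, define
$$f_c(x,y)=f(x,y)+\ell\|x-c\|^2,\qquad\psi_c(y)=\min_xf_c(x,y),\qquad E(c)=\min_x\{\mathcal F(x)+\ell\|x-c\|^2\}.$$
Both minimands are $\ell$-strongly convex, and $\psi_c\le E(c)$. Let $x^+(c)$ attain $E(c)$. Let $\mathrm{Prox}(c,z,r)$ be the output of Algorithm 1 for $\min_y\max_x(-f_c)$, started at $z$ with radius $r$. Put
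$$\Gamma_c(z)=f_c(z)+E(c)-2\psi_c(y),\qquad\omega(\eta)=\frac{\eta^{1/\theta}}{2\mu}+\frac{\eta^2}{2\ell}.$$

**Lemma 2.6.** Let Assumption 2.1 hold.

1. If $\rho r\le10^{-6}\ell$, then $\mathrm{Prox}(c,z,r)$ takes at most $3+\Gamma_c(z)/(\rho r^3)$ calls, and its output satisfies $\|\nabla f_c\|\le300\rho r^2$.
2. If $\|\nabla f_c(z)\|\le\eta\le\bar\eta$, then
$$\mathcal F(x)+\ell\|x-c\|^2\le E(c)+\omega(\eta),\qquad\tfrac\ell2\|x-x^+(c)\|^2\le\omega(\eta),\qquad\Gamma_c(z)\le2\omega(\eta).$$

*Proof.* Strong convexity gives $f_c(z)-\psi_c(y)\le\|\nabla_xf_c(z)\|^2/(2\ell)$. This implies (2.4) for the exchanged problem, whose value function is $-\psi_c\ge-E(c)$. Part 1 now follows from Lemma 2.5.

In part 2, the same inequality and Assumption 2.1(4) give
$$\mathcal F(x)+\ell\|x-c\|^2=f_c(z)+h(z)\le\psi_c(y)+\omega(\eta)\le E(c)+\omega(\eta).$$
The left side is at least $f_c(z)$ and at least $E(c)+\frac\ell2\|x-x^+(c)\|^2$. The three claims follow. ∎

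For $\theta=1/2$, the complete method is as follows. Put
$$\bar\kappa=\max\{1,\ell/\mu\},\qquad\tilde\varepsilon=\varepsilon/\sqrt{\bar\kappa},\qquad r=\min\Big\{\tfrac1{500}\sqrt{\tilde\varepsilon/\rho},\ 10^{-7}\mu/\rho\Big\}.$$
The function $\tilde f(x,y)=f(x/\sqrt{\bar\kappa},y)$ satisfies Assumption 2.1 with the same $\rho,\mu,\bar\eta$ and with $\ell=\mu$. This scaling takes the place of the $\sqrt\kappa$ sensitivity estimate in [19, 21].

- (i) Run Algorithm 1 on $\tilde f$ from $(\sqrt{\bar\kappa}\,x_0,y_0)$ with radius $r$, obtaining $z^0=(x^0,y^0)$.
- (ii) Let $b=\|\nabla^2_{xy}\tilde f(z^0)\|$ and $N=\lceil\log_4(1+b/\mu)\rceil$. For $j=1,\dots,N$, compute $z^j=\mathrm{Prox}(x^0,z^{j-1},2^{-j}r)$ for $\tilde f$.
- (iii) Return $\hat x=x^N/\sqrt{\bar\kappa}$.

**Theorem 2.1.** Let Assumption 2.1 hold with $\theta=1/2$, and let $0<\varepsilon\le\sqrt{\bar\kappa}\min\{\mu^2/\rho,\bar\eta\}$. Then
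$$\|\nabla\mathcal F(\hat x)\|\le\varepsilon,\qquad\nabla^2\mathcal F(\hat x)\succeq-\sqrt{\bar\kappa^{3/2}\rho\,\varepsilon}\;I.$$
With $b_0=\|\nabla^2_{xy}f(z_0)\|$ and an absolute implied constant, the total number of oracle calls is
$$\mathcal O\Big(\bar\kappa^{3/4}\sqrt\rho\,\Delta\,\varepsilon^{-3/2}+\log(2+b_0/\mu)\Big).\tag{2.8}$$

*Proof.* By the choice of $r$, the function $\tilde f$ is $r$-admissible. Stage (i) therefore makes
$$T\le3+\Delta/(\rho r^3)=\mathcal O\big(1+\bar\kappa^{3/4}\sqrt\rho\,\Delta\,\varepsilon^{-3/2}\big)$$
calls. Also $b\le b_0+20\rho rT\le b_0+\mu T$, so $N=\mathcal O(T+\log(2+b_0/\mu))$.

From now on, $f$ denotes $\tilde f$ rescaled so that $\rho=r=1$. Then $\ell=\mu\ge10^7$ and $\bar\eta\ge300$. Undoing the two scalings multiplies $\nabla\mathcal F$ by $\sqrt{\bar\kappa}\rho r^2$ and $\nabla^2\mathcal F$ by $\bar\kappa\rho r$. It therefore suffices to bound the cost of (ii) and to prove
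$$\|\nabla\mathcal F(x^N)\|\le2400,\qquad\nabla^2\mathcal F(x^N)\succeq-500I.$$

*Cost of (ii).* Put $\eta_j=300\cdot4^{-j}$. Lemmas 2.5 and 2.6 give $\|\nabla f_{x^0}(z^j)\|\le\eta_j$ for all $j\ge0$. Thus $\Gamma_{x^0}(z^{j-1})\le2\eta_{j-1}^2/\mu<8^{-j}$, and each run of Prox makes at most three calls. This proves (2.8). It also gives $\|z^N-z^0\|\le60$.

*Gradient.* By Lemma 2.6, $\|x^j-x^+(x^0)\|\le\sqrt2\,\eta_j/\mu$. Hence $\|x^N-x^0\|\le900/\mu$ and $\|\nabla_xf(z^N)\|\le300+1800$.

By Lemma 2.1, $f(x^N,\cdot)$ has a maximizer $y^*$ with $\|y^*-y^N\|\le\eta_N/\mu\le1$. On the segment from $z^N$ to $z^*=(x^N,y^*)$ we have $\|\nabla^2_{xy}f\|\le b+61\le b+\mu$. Therefore
$$\|\nabla\mathcal F(x^N)\|\le2100+(1+b/\mu)\eta_N\le2400.$$

*Hessian.* Let $z_t$ be the iterate at which stage (i) stops. We claim that for each $s$ there is $w$ with
$$\|w\|\le2\|s\|,\qquad[s;w]^\top\nabla^2f(z_t)[s;w]\ge-18\|[s;w]\|^2.\tag{2.9}$$
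Let $a=J_ts$. If $\|a\|\le2\|s\|$, take $w=a$ and use (2.7).

Suppose $\|a\|>2\|s\|$. By Lemma 2.1, $f(x_t,\cdot)$ has a maximizer within $300/\mu\le1/2$ of $y_t$. Let $B_*,C_*,\Pi$ belong to that maximizer, and put $B=\nabla^2_{xy}f(z_t)$ and $C=-\nabla^2_{yy}f(z_t)$.

The identity $D_ta=B^\top s$ reads $2a=B^\top s-Ca$. Lemma 2.2 gives $\Pi(B_*^\top s-C_*a)=0$. Hence $2\|\Pi a\|\le\frac12\|[s;a]\|\le\|a\|$. Since $D_t\succeq C_*$, we get
$$a^\top D_ta\ge\mu(\|a\|^2-\|\Pi a\|^2)\ge\tfrac34\mu\|a\|^2.$$
Take $w=\tau a$ with $\tau=2\|s\|/\|a\|<1$. Using $s^\top Ba=a^\top D_ta$ and $C\preceq D_t$,
$$[s;w]^\top\nabla^2f(z_t)[s;w]\ge-\mu\|s\|^2+(2\tau-\tau^2)a^\top D_ta\ge-\mu\|s\|^2+\tfrac34\mu\tau^2\|a\|^2\ge0.$$
This proves (2.9).

Finally, $\|z^*-z_t\|\le81$. By (2.3) and (2.9), $s^\top\nabla^2\mathcal F(x^N)s\ge-(18+81)\cdot5\|s\|^2\ge-500\|s\|^2$. ∎

Rebjock and Boumal [13, Remark 2.21] observed that, with a Lipschitz Hessian, an exponent below $2/3$ implies the PL inequality near a solution. We need this uniformly in $x$.

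**Corollary 2.1.** Let Assumption 2.1 hold with $\theta<2/3$. Then it also holds with exponent $1/2$ and constants $\mu',\bar\eta'>0$ that depend only on $\theta,\mu,\bar\eta,\rho$. In particular, for fixed problem constants, an $\mathcal O(\varepsilon,\sqrt\varepsilon)$-second-order stationary point is found in $\mathcal O(\varepsilon^{-3/2})$ calls.

*Proof.* Let $y^*$ be a maximizer, and let $e$ be a unit eigenvector of $C_*=-\nabla^2_{yy}f(x,y^*)$ with eigenvalue $\lambda>0$. At $y^*+(\lambda/\rho)e$, Taylor's theorem gives $h\ge\lambda^3/(3\rho^2)$ and $\|\nabla_yf\|\le3\lambda^2/(2\rho)$. So either $3\lambda^2/(2\rho)>\bar\eta$, or
$$2\mu\lambda^3/(3\rho^2)\le\big(3\lambda^2/(2\rho)\big)^{1/\theta}.$$
Since $2/\theta>3$, both cases give $\lambda\ge\lambda_*$ for a uniform constant $\lambda_*>0$.

Now let $\|\nabla_yf(x,y)\|\le\bar\eta'$, take $y^*$ from Lemma 2.1, and put $w=y-y^*$. We have $\|w\|=\mathcal O(h^{1-\theta})$ and $3(1-\theta)>1$. For a small enough uniform $\bar\eta'$, it follows that $\rho\|w\|^3\le3h$ and $\rho^2\|w\|^4\le\lambda_*h$. Taylor's theorem then gives $w^\top C_*w\ge h$, so $\|C_*w\|^2\ge\lambda_*h$. Therefore
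$$\|\nabla_yf(x,y)\|\ge\|C_*w\|-\tfrac\rho2\|w\|^2\ge\tfrac12\sqrt{\lambda_*h}.$$
Take $\mu'=\lambda_*/8$. ∎

**Remark 2.1.** By [19, Theorem 4.1], randomized algorithms need $\Omega(\kappa^{3/4}\sqrt\rho\,\Delta\,\varepsilon^{-3/2})$ calls to reach $\|\nabla\mathcal F\|\le\varepsilon$ on strongly concave problems, provided $\rho\kappa^{3/2}\varepsilon\le\ell_1^2$ and $\ell_1\Delta\varepsilon^{-2}$ exceeds an absolute constant. Those problems satisfy Assumption 2.1 with $\ell=\ell_1$. The leading term of (2.8) is therefore optimal up to a constant factor.

Under the hypotheses of [2], the second term of (2.8) is $\mathcal O(\log(2+\kappa))$. The term $h(z_0)$ in $\Delta$ can then be made negligible by one preliminary run of accelerated ascent. When $\ell\le\mu$, the leading term contains no condition number, however large $\kappa$ is.

## 3 A Proximal Homogeneous Second-Order Descent Ascent Algorithm

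For $\theta\ge2/3$ the value function need not be twice differentiable. For example, $f(x,y)=xy-|y|^3/3$ gives $\mathcal F(x)=\frac23|x|^{3/2}$. We therefore use the standard first-order criterion for weakly convex functions [4].

**Definition 3.1.** A point $x$ is *$\varepsilon$-stationary* if $\|\nabla E(x)\|=2\ell\|x-x^+(x)\|\le\varepsilon$.

In this range $f$ itself may fail to be admissible, but its proximal subproblems with the variables exchanged are admissible. We use an outer proximal point loop, as in [5, 8, 19]. The inner solvers in those papers need concavity, and Prox does not.

**Algorithm 2 (PHSDA)**

> **Step 1.** Input $z_0$ and $\varepsilon$. Set $t=1$ and
> $$\eta=\min\Big\{\bar\eta,\ \frac\varepsilon8,\ \frac{\ell^2}{10^{10}\rho},\ \Big(\frac{\mu\varepsilon^2}{32\ell}\Big)^{\theta}\Big\},\qquad r=\sqrt{\frac{\eta}{300\rho}}.$$
>
> **Step 2.** Compute $z_t=\mathrm{Prox}(x_{t-1},z_{t-1},r)$ and $d_t=\|x_t-x_{t-1}\|$.
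>
> **Step 3.** If $d_t\le\varepsilon/(4\ell)$, return $x_{t-1}$. Otherwise increase $t$ and go to Step 2.

### 3.1 Complexity Analysis

The next lemma charges each inner solve to the decrease obtained in the preceding one.

**Lemma 3.1.** Let Assumption 2.1 hold. If Step 3 stops, then $x_{t-1}$ is $\varepsilon$-stationary. Otherwise
$$\mathcal F(x_t)\le\mathcal F(x_{t-1})-\tfrac\ell2d_t^2,\qquad\Gamma_{x_t}(z_t)\le10\ell d_t^2.$$

*Proof.* The parameters satisfy $\rho r\le10^{-6}\ell$ and $\omega(\eta)\le\varepsilon^2/(32\ell)$. Lemma 2.6 gives $\|x_t-x^+(x_{t-1})\|\le\varepsilon/(4\ell)$, which proves the first claim.

If $d_t>\varepsilon/(4\ell)$, then $\omega(\eta)\le\ell d_t^2/2$. The decrease follows from Lemma 2.6 and $E\le\mathcal F$. For any $z=(x,y)$, the inequalities $E(x)\le\mathcal F(x)$ and $\psi_x(y)\ge f(z)-\|\nabla_xf(z)\|^2/(2\ell)$ give
$$\Gamma_x(z)\le h(z)+\|\nabla_xf(z)\|^2/\ell.\tag{3.1}$$
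At $z_t$ we have $h\le\omega(\eta)\le\ell d_t^2/2$ and $\|\nabla_xf\|\le\eta+2\ell d_t\le3\ell d_t$. ∎

**Theorem 3.1.** Let Assumption 2.1 hold, and put $\Delta'=\Delta+\|\nabla_xf(z_0)\|^2/\ell$. For every $\varepsilon>0$, Algorithm 2 returns an $\varepsilon$-stationary point within
$$\mathcal O\big(1+\ell\Delta\,\varepsilon^{-2}+\sqrt\rho\,\Delta'\,\eta^{-3/2}\big)$$
oracle calls. For fixed problem constants and $\theta\in[2/3,1]$, this is $\mathcal O(\varepsilon^{-3\theta})$ as $\varepsilon\to0$.

*Proof.* Summing Lemma 3.1 over the iterations that do not stop gives $\sum\ell d_t^2\le2\Delta$. There are thus at most $32\ell\Delta\varepsilon^{-2}$ such iterations. By Lemma 3.1 and (3.1), the quantities $\Gamma$ of all runs of Prox sum to at most $21\Delta'$. Lemma 2.6(1) gives the bound. Finally, $\eta=\Theta(\varepsilon^{2\theta})$ as $\varepsilon\to0$. ∎

**Remark 3.1.** If $\nabla f$ is Lipschitz and $2/3\le\theta\le7/8$, the same order of cost gives $\|\nabla\mathcal F\|=\mathcal O(\varepsilon)$ at the output itself. Keep the last center and repeat Prox with halved radii until the tolerance $\eta_j=4^{-j}\eta$ is at most $\varepsilon^{\theta/(1-\theta)}$.

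By Lemma 2.6, $\|\nabla_xf\|\le2\varepsilon$ after every run, and run $j$ costs $\mathcal O(\eta_j^{1/\theta-3/2})$ calls. By Lemma 2.1, the final $y$ is within $\mathcal O(\varepsilon)$ of a maximizer. The extra cost is $\tilde{\mathcal O}(\varepsilon^{-(3\theta-2)/(2-2\theta)})=o(\varepsilon^{-3\theta})$.

## 4 A Lower Complexity Bound

We now show that the exponent $3\theta$ cannot be lowered. Several ingredients come from earlier work:

- Chains with randomly hidden directions are used as in Carmon et al. [1].
- Inner chains were inserted into an outer chain in [20, 12], and gradient-dominated chains appear in [17].
- A quadratic coupling that stores a magnified copy of $x$ in $y$ is used in [19].
- Guo and Xu [5] group stages so that the dual variable stays bounded.

A single magnified copy of $x$ has weak quadratic growth over a large region, which violates Assumption 2.1(4) with fixed constants. We therefore magnify recursively along a tree, and each level copies only the block that is currently active. The symbols introduced in this section are local to it.

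**Parameters.** Fix $\theta\in[2/3,1]$ and a depth $L\ge1$. Let $p=1/\theta$. Let $a=12\theta/(3\theta-2)$ if $\theta>2/3$, and $a=12$ if $\theta=2/3$. For a large integer $k$, put
$$\sigma=30\sqrt k,\qquad K=\lceil\sigma^{L(3\theta-2)}\rceil,\qquad\lambda_j=\sigma^{-a-2j},$$
$$t_j=\sigma^2\lambda_j^{1/3}\ \ (j<L),\qquad t_L=\sigma^2K^{1/6}\lambda_L^{1/3}.$$
All $t_j$ are at most $1$.

Consider the $k$-ary tree of depth $L$ with root $\emptyset$. A node $\nu$ has depth $|\nu|$ and children $\nu1,\dots,\nu k$. Each node has two *hidden vectors* $w_\nu,e_\nu\in\mathbb R^d$. Each leaf has further hidden vectors $q_{\nu,1},\dots,q_{\nu,2K}$. Together they form an orthonormal family.

The constants $C,c>0$ may depend on $L$ and $\theta$, but not on $k$, $d$ or the hidden vectors. The same holds for the weights $\Lambda_L,M_{L-1},\Lambda_{L-1},\dots,M_0,\Lambda_0,\Lambda$, which the proofs fix in this order.

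**Scalar functions.** Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. For a vector $u$, put $\varkappa(u)=\chi(31-\|u\|)$. Define:

- $\zeta=0$ on $(-\infty,12]$ and $\zeta''(t)=\chi(t-12)$. Thus $\zeta'(t)\ge t-13$.
- $\pi(0)=0$ and $\pi'(t)=-\chi(2t-1)\chi(6-t)$.
- $\psi(0)=0$ and $\psi'(t)=\chi(-t-1)$.
- $\varphi$ has a Lipschitz second derivative, vanishes on $(-\infty,-3]$, has $\varphi'>0$ on $(-3,3)$, and equals $2-(3-t)_+^3$ for $t\ge2$.
- $\xi$ is nondecreasing, smooth on $(0,\infty)$, equal to $t_+^3$ for $t\le41$, and constant for $t\ge42$.
- $\vartheta=0$ on $(-\infty,0]$ and $\vartheta''(t)=\min\{t_+,1\}$.

The confinement and coupling terms are
$$R_j(u)=\lambda_j^{-1}\vartheta\big(t_j(\|u\|-40)\big),\qquad S(u,U)=\tfrac12\|u\|^2-\varkappa(u/\varrho)\langle u,U\rangle+\tfrac12\|U\|^2.$$
The second derivative of $u\mapsto\varkappa(u/\varrho)u$ is $\mathcal O(1/\varrho)$. We fix an absolute $\varrho\ge2$ such that $S(\cdot,U)$ is $\frac12$-strongly convex whenever $\|U\|\le32$. For $\|u\|\le60$ we have $S(u,U)=\frac12\|u-U\|^2$.

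**Variables.** Let $\mathcal X_L=\mathbb R^d$ and $\mathcal X_j=\mathbb R^d\times\mathcal X_{j+1}^k$. Write $X=(X_0,\bar X)\in\mathcal X_j$, where $\bar X$ is absent if $j=L$. Level $j$ has a variable $u_j=(w,X)\in\mathbb R^d\times\mathcal X_j$, and there is one further variable $v\in\mathbb R^d$. The vector $w$ selects a node through the functions $A_\nu=\chi(2-4\|w-w_\nu\|)$, which have disjoint supports.

**Leaves.** For a leaf $\nu$, let $r_0=2$ and $r_i=\sqrt K\langle v,q_{\nu,i}\rangle$. Let $m_i=1$ for $i\le K$ and $m_i=2-\tanh\langle X,e_\nu\rangle$ for $i>K$. Put
$$\Psi_\nu(X,v)=\frac1K\sum_{i=1}^{2K}\big[m_i\chi(r_{i-1}-1)\varphi(r_i)+\psi(r_i)\big].$$
Its maximum over $v$ is $\Psi^*_\nu=6-2\tanh\langle X,e_\nu\rangle$, attained when all $r_i=3$. With $A=\sum_{|\nu|=L}A_\nu$, define
$$g_L(u_L,v)=\sum_{|\nu|=L}A_\nu^3\,\varkappa(v/A_\nu)\,\Psi_\nu(X,v/A_\nu)-\Lambda_L\,\xi(\|v\|-12A)-R_L(v).$$
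A summand is zero where $A_\nu=0$.

**Interior nodes.** For $|\nu|=j<L$, write $Z=\sigma\bar X=(Z_1,\dots,Z_k)$, $Z_i=(Z_{i0},\bar Z_i)$ and $a_i=\langle Z_{i0},e_{\nu i}\rangle$. Put
$$P_\nu(Z)=\sum_{i=1}^k\big[\pi(a_i)+\zeta(\|Z_{i0}\|)+\zeta(\|\bar Z_i\|)\big],\qquad\alpha_{\nu i}(Z)=\chi\Big(1-\sum_{l<i}\chi(4-a_l)\Big)\chi(3-a_i)\varkappa(Z_i),$$
$$G_j(u_j)=\sum_{|\nu|=j}A_\nu\varkappa(X)\big[\Lambda_jP_\nu(Z)-\chi(a_k-2)\tanh\langle X_0,e_\nu\rangle\big],$$
$$U_j(u_j)=\sum_{|\nu|=j}A_\nu\varkappa(X)\sum_{i=1}^k\alpha_{\nu i}(Z)\,(w_{\nu i},Z_i).$$
If $\alpha_{\nu i}\ne0$, then $a_i<3$ and $a_l>3$ for all $l<i$. So at most one term of $U_j$ is nonzero, and $\|U_j\|\le32$. Define
$$g_j(u_j,\dots,u_L,v)=\sigma^{-2}\big[G_j(u_j)+g_{j+1}-M_jS(u_{j+1},U_j(u_j))-R_{j+1}(u_{j+1})\big].$$

**The hard function.** For $x=t_0X$ and $y=(t_1u_1,\dots,t_Lu_L,t_Lv)$, let
$$f(x,y)=\lambda_0\Big[\Lambda\zeta(\|X_0\|)+\Lambda\zeta(\|\bar X\|)+g_0\big((w_\emptyset,X),u_1,\dots,u_L,v\big)\Big].\tag{4.1}$$

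### 4.1 Complexity Analysis

We will use the elementary implication
$$\langle V,V'\rangle\le\tfrac12\|V\|\|V'\|\quad\Longrightarrow\quad\|V-V'\|\ge\tfrac12\max\{\|V\|,\|V'\|\}.\tag{4.2}$$
A bound on a third derivative means a Lipschitz bound on the second.

**Lemma 4.1.** For $0\le l\le3$, we have $\|D^lU_j\|\le C\sigma^l$ and $\|D^lG_j\|\le C\sigma^{\max\{l,2\}}$. The derivatives of $g_L+R_L$ are bounded by $C$ for $l\le2$ and by $C\sqrt K$ for $l=3$. For large $k$, the Lipschitz constants of $\nabla f$ and $\nabla^2f$ are at most an absolute constant.

*Proof.* Where $\alpha_{\nu i}$ vanishes, so do all its derivatives. Elsewhere $\sum_{l<i}\chi(4-a_l)<1$, and the inequality $\chi'^2\le C\chi$ bounds the gradient of this sum. Its higher derivatives are block diagonal and bounded. Thus $\alpha_{\nu i}$ has bounded derivatives in $Z$, which gives the claim for $U_j$.

On $\|Z\|\le31\sigma$ we have $|P_\nu|\le C\sigma^2$ and $\|\nabla P_\nu\|\le C\sigma$. The second and third derivatives of $P_\nu$ are block diagonal and bounded. This gives the claim for $G_j$.

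Along a unit direction in $(X,v)$, the increments $\dot r_i$ satisfy $\sum\dot r_i^2\le K$. For $1\le l\le3$, the $l$th directional derivative of $\Psi_\nu$ is at most $CK^{-1}\sum_i(1+|\dot r_{i-1}|+|\dot r_i|)^l$. This is at most $C$ for $l\le2$ and $C\sqrt K$ for $l=3$. Also $|\Psi_\nu|\le C$ on $\|v\|\le31$.

Let $\Theta=\varkappa(v)\Psi_\nu$, which is supported in $\|v\|\le31$. For $0<A\le1$, an $l$th derivative of $A^3\Theta(X,v/A)$ in $(A,X,v)$ is at most $CA^{3-l}$ times the bounds just found. This function therefore extends to $A=0$ with zero value, gradient and Hessian.

Where $s=\|v\|-12A>0$ we have $s\le\|v\|$, $|\xi^{(l)}(s)|\le C\min\{1,s^{3-l}\}$ and $\|D^l\|v\|\|\le C\|v\|^{1-l}$. So $\xi(s)$ has bounded derivatives up to order three, and those up to order two vanish as $s\downarrow0$. Composing with the functions $A_\nu$ gives the claim for $g_L+R_L$.

Finally, expand (4.1). The terms $G_j$ and $M_jS$ carry the weight $\lambda_{j+1}=\lambda_j/\sigma^2$, and $g_L$ carries $\lambda_L$. Apart from the confinement terms, second derivatives in $(x,y)$ are at most $C\max_j\lambda_j/t_j^2$. Third derivatives are at most $C\max_j\sigma\lambda_j/t_j^3+C\sqrt K\lambda_L/t_L^3$. Both bounds are $\mathcal O(\sigma^{-4})$.

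The confinement terms have the form $\vartheta(\|y'\|-40t_j)$ on disjoint blocks $y'$ of $y$. Their second and third derivatives are bounded by absolute constants. ∎

Let $F_j(u_j)$ be the supremum of $g_j$ over its other variables, and let $h_j=F_j-g_j$.

**Lemma 4.2.** There are constants $C_j\ge1$ that bound $|F_j|$, $\|\nabla F_j\|$, the Lipschitz constant of $\nabla F_j$, and the first two derivatives of $g_j$ in $u_j$. We have $F_L=\sum_{|\nu|=L}A_\nu^3\Psi^*_\nu$. With $M_j=8C_{j+1}^2$,
$$F_j=\sigma^{-2}\big[G_j+\tilde F_{j+1}\circ U_j\big],\qquad\tilde F_{j+1}(U):=\max_u\Big\{F_{j+1}(u)-\tfrac{M_j}2\|u-U\|^2\Big\}.$$
The maximizer $u^*$ satisfies $\|u^*-U\|\le1/(8C_{j+1})$ and $\nabla\tilde F_{j+1}(U)=\nabla F_{j+1}(u^*)$.

*Proof.* The stated formula for $F_L$ bounds $g_L$ from above. It is attained at $v=3A_\nu K^{-1/2}\sum_iq_{\nu,i}$ for the active leaf, or at $v=0$ if there is none.

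Now argue by downward induction. The optimality condition $u^*=U+\nabla F_{j+1}(u^*)/M_j$ gives the last two assertions and shows that $U\mapsto u^*$ is $2$-Lipschitz.

For $\|U\|\le32$, the function $F_{j+1}-M_jS(\cdot,U)-R_{j+1}$ is $1$-strongly concave. Since $\|u^*\|\le33$, it agrees near $u^*$ with the objective defining $\tilde F_{j+1}$. Its maximum is therefore $\tilde F_{j+1}(U)$. This proves the recursion, and the bounds follow from Lemma 4.1. ∎

**Lemma 4.3.** If $\langle X_0,e_\emptyset\rangle\le\frac12\|X_0\|$, then $\|\nabla\mathcal F(t_0X)\|\ge c\,\sigma^{-L-3-2a/3}$.

*Proof.* We start with an observation. Let $Y=(Y_0,\bar Y)$ and $V=(-se,\bar V)$, where $s\ge0$ and $e$ is a unit vector. Suppose that $\langle Y_0,e\rangle\le\frac12\|Y_0\|$ if $\|Y_0\|\ge12$, and that $\langle\bar V,\bar Y\rangle\ge0$ if $\|\bar Y\|\ge12$. Applying (4.2) to each of the two blocks gives, for all $s',\Lambda'\ge0$,
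$$\big\|V-(s'e,0)+\Lambda'\nabla[\zeta(\|Y_0\|)+\zeta(\|\bar Y\|)]\big\|\ge\tfrac12\|V\|.\tag{4.3}$$

We prove the following by downward induction on $j$. If $|\nu|=j$, $\|w-w_\nu\|<1/4$ and $\|X\|<30$, then:

- (a) $\nabla_{X_0}F_j$ is a nonpositive multiple of $e_\nu$.
- (b) $\langle\nabla_{\bar X}F_j,\bar X\rangle\ge1$ if $\|\bar X\|\ge1$.
- (c) $\|\nabla_XF_j\|\ge c\,\sigma^{j-L-1}$.

For $j=L$ these follow from $F_L=6-2\tanh\langle X,e_\nu\rangle$. For $j<L$, in this region,
$$\sigma^2F_j=\Lambda_jP_\nu(Z)-\chi(a_k-2)\tanh\langle X_0,e_\nu\rangle+\tilde F_{j+1}(U_j),$$
and $U_j$ depends only on $Z$. This gives (a). The last two terms have a $Z$-gradient bounded by a constant $C'$ that does not depend on $\Lambda_j$. Set $\Lambda_j=4(C'+1)$.

For (b), use $t\zeta'(t)\ge t^2/2-85$ and $t\pi'(t)\ge-6$. For $\|Z\|\ge\sigma$ they give
$$\langle\nabla P_\nu,Z\rangle\ge\tfrac12\|Z\|^2-176k\ge\tfrac14\|Z\|^2.$$
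Hence $\langle\nabla_{\bar X}F_j,\bar X\rangle\ge\sigma^{-2}\big((C'+1)\|Z\|^2-C'\|Z\|\big)\ge1$.

For (c), note that $\nabla_{\bar X}F_j=\sigma^{-1}\nabla_Z(\sigma^2F_j)$. We may thus assume $\|\nabla_Z(\sigma^2F_j)\|\le1$, so that $\|\nabla P_\nu\|\le1/4$. Then $\|Z_i\|\le22$ for all $i$. No $a_i$ lies in $[1,5]$, since there $\pi'=-1$ and (4.2) would give $\|\nabla P_\nu\|\ge1/2$.

If all $a_i>5$, then $\|\nabla_{X_0}F_j\|\ge c\sigma^{-2}$, which suffices. Otherwise let $i$ be the first index with $a_i<1$. Locally $U_j=(w_{\nu i},Z_i)$ and $\chi(a_k-2)$ is constant. Thus
$$\nabla_{Z_i}(\sigma^2F_j)=\Lambda_j\nabla_{Z_i}P_\nu+V,\qquad V=\nabla_XF_{j+1}(u^*).$$
By Lemma 4.2, the induction hypothesis applies at $u^*$. If $\|\bar Z_i\|\ge12$, then (b) gives $\langle\bar V,\bar Z_i\rangle\ge1-1/8$. Now (4.3) with $Y=Z_i$ proves (c).

Finally, set $\Lambda=C_0+1$. If $\|X_0\|\ge14$ or $\|\bar X\|\ge14$, the gradient of $X\mapsto\mathcal F(t_0X)/\lambda_0$ has norm at least $1$. Otherwise (a)–(c) and (4.3) bound its norm below by $c\sigma^{-L-1}$. It remains to multiply by $\lambda_0/t_0=\sigma^{-2-2a/3}$. ∎

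**Lemma 4.4.** If $\eta:=\|\nabla_yf(x,y)\|\le c$, then
$$h(x,y)\le C\big(\sigma^{3-a(1-2p/3)}\eta^p+\eta^{3/2}\big).$$

*Proof.* Put $\gamma_j=t_j\eta/\lambda_j$.

*The chain.* We have $\nabla_v\Psi_\nu=K^{-1/2}\sum_id_iq_{\nu,i}$, where $d_i\ge0$, and $d_i=0$ if $r_i\ge3$. Consequently
$$\langle\nabla_v\Psi_\nu,v\rangle\le\frac3K\sum_id_i\le3\sqrt2\,\|\nabla_v\Psi_\nu\|.\tag{4.4}$$
If some $r_i<2$, the first such index has $d_i\ge\varphi'(r_i)+\psi'(r_i)\ge c$. Otherwise $\Psi^*_\nu-\Psi_\nu\le6\max_i(3-r_i)_+^3$ and $d_i\ge3(3-r_i)_+^2$. In both cases,
$$\Psi^*_\nu-\Psi_\nu\le C\big(\sqrt K\,\|\nabla_v\Psi_\nu\|\big)^{3/2}\qquad(\|v\|\le30).\tag{4.5}$$

*The leaf level.* We have $\|\nabla_vg_L\|\le\gamma_L$ and $h_L-R_L\le C$. We claim that
$$h_L-R_L\le C(\sqrt K\gamma_L)^{3/2},\qquad\|\nabla R_L(v)\|\le\gamma_L.\tag{4.6}$$
There are three cases.

- Suppose $\|v\|<30A$. Then $R_L$ vanishes near $v$, and $\nabla_vg_L=A^2\nabla_v\Psi_\nu(X,v/A)-\Lambda_L\xi'v/\|v\|$. If $\xi'>0$, then $\|v/A\|\ge12$. By (4.4) and (4.2), both terms have norm at most $2\gamma_L$. Now (4.5) and $\xi=(\xi'/3)^{3/2}$ give (4.6).
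- Suppose $30A\le\|v\|\le41$. The sum over leaves has a $v$-gradient of norm at most $CA^2\le C\|v\|^2$, while $\xi'\ge\|v\|^2$. For a large absolute $\Lambda_L$ we get $\gamma_L\ge\|v\|^2+\|\nabla R_L\|$. Also $h_L-R_L\le C\|v\|^3$.
- Suppose $\|v\|>41$. The sum over leaves vanishes, so $\gamma_L\ge\|\nabla R_L\|\ge t_L^3/(2\lambda_L)\ge1$.

The second part of (4.6) says that $\vartheta'(t_L(\|v\|-40))\le\eta$. For small $\eta$ it follows that $\lambda_LR_L\le C\eta^{3/2}$. Since $\min\{1,s^{3/2}\}\le s^p$,
$$\lambda_Lh_L\le C\big(\lambda_L(\sqrt K\gamma_L)^p+\eta^{3/2}\big).\tag{4.7}$$

*The other levels.* Let $1\le j\le L$ and $U=U_{j-1}(u_{j-1})$. Then $\lambda_{j-1}h_{j-1}=\lambda_j(b+h_j)$, where
$$b(u_j)=\tilde F_j(U)-F_j(u_j)+M_{j-1}S(u_j,U)+R_j(u_j).$$
As a function of $u_j$, $f$ equals a constant minus $\lambda_j(b+h_j)$. Hence $\|\nabla b+\nabla_{u_j}h_j\|\le\gamma_j$.

The function $h_j$ is nonnegative and has a bounded, Lipschitz gradient in $u_j$. Thus $\|\nabla_{u_j}h_j\|^2\le C\min\{1,h_j\}$. Both $b$ and $b-R_j$ are $1$-strongly convex, with minimum $0$ at a point $u^*$ of norm at most $33$.

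If $\gamma_j\le1$, then $b\le\frac12\|\nabla b\|^2\le\gamma_j^p+Ch_j$.

If $\gamma_j>1$, then $\|\nabla b\|\le C\gamma_j$. For $\|u_j\|>40$, convexity of $b-R_j$ gives
$$\|\nabla b\|(\|u_j\|+33)\ge\langle\nabla R_j,u_j-u^*\rangle\ge\|\nabla R_j\|(\|u_j\|-33).$$
So $\|\nabla R_j\|\le C\gamma_j$, which for small $\eta$ implies $t_j(\|u_j\|-40)\le C\sqrt\eta$. Therefore $b\le\|\nabla b\|\|u_j-u^*\|\le C\gamma_j(1+\sqrt\eta/t_j)$.

In both cases,
$$\lambda_{j-1}h_{j-1}\le C\big(\lambda_jh_j+\lambda_j\gamma_j^p+\eta^{3/2}\big).\tag{4.8}$$

*Summation.* We have $h=\lambda_0h_0$. The choice of parameters gives
$$\lambda_j\gamma_j^p=\sigma^{2p}\lambda_j^{1-2p/3}\eta^p\ \ (j<L),\qquad\lambda_L(\sqrt K\gamma_L)^p=\sigma^{2p}K^{2p/3}\lambda_L^{1-2p/3}\eta^p.$$
Since $K^{2p/3}\le2\sigma^{2L(1-2p/3)}$, each of these is at most $2\sigma^3\lambda_0^{1-2p/3}\eta^p$. Combining (4.7) and (4.8) completes the proof. ∎

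It remains to show that the hidden vectors are discovered slowly. Number the leaves $0,\dots,k^L-1$ from left to right, and give each hidden vector a *rank*.

- If the leaves below $\nu$ are $n_1,\dots,n_2$, then $w_\nu$ has rank $n_1K$ and $e_\nu$ has rank $(n_2+1)K$.
- For the leaf $\nu$ with number $n_1$, the vector $q_{\nu,i}$ has rank $n_1K+\min\{i,K\}$.

A query consists of finitely many blocks in $\mathbb R^d$. It *misses* a hidden vector $q$ if $|\langle Y,q\rangle|\le\tau\|Y\|$ for every block $Y$, where $\tau=1/(100\sigma\sqrt K)$. Let $f^{(t)}$ be obtained from (4.1) by replacing all hidden vectors of rank above $t$, and the functions $A_\nu$ of the replaced $w_\nu$, by zero.

**Lemma 4.5.** Let $t\ge1$. At a query that misses all hidden vectors of rank at least $t$, the oracle answers for $f$ and $f^{(t)}$ coincide.

*Proof.* If $w_\nu$ has rank at least $t$, then $A_\nu=0$ near the query. So we need only consider nodes whose $w_\nu$ has rank below $t$. For these, $w_{\nu1}$ (or $q_{\nu,1}$, for a leaf) is not replaced.

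The terms of an interior node vanish nearby unless $\|X\|\le31$. In that case a missed $e_{\nu i}$ gives $|a_i|<1/2$. All functions of $a_i$ in the construction are constant on this interval, so replacing $e_{\nu i}$ changes nothing. For $i<k$, the factor $\alpha_{\nu(i+1)}$ also vanishes, which removes $w_{\nu(i+1)}$. For $i=k$, the factor $\chi(a_k-2)$ vanishes, which removes $e_\nu$. These two vectors have the same rank as the corresponding $e_{\nu i}$.

The summand of a leaf has zero value, gradient and Hessian if $A_\nu=0$ or $\|v/A_\nu\|>31$. Otherwise a missed $q_{\nu,i}$ gives $|r_i|<1$ at $v/A_\nu$, so $\psi(r_i)=\chi(r_i-1)=0$ nearby. If $q_{\nu,i}$ is replaced, then both it and $q_{\nu,i-1}$ are missed, and all terms containing $r_i$ vanish. If $e_\nu$ is replaced, then all $q_{\nu,i}$ with $i\ge K$ are missed, and all terms containing $e_\nu$ vanish. ∎

**Theorem 4.1.** Let $\theta\in[2/3,1]$ and $\beta\in(0,1)$. Put $\mu=1$ if $\theta>2/3$, and $\mu=\varepsilon^\beta$ if $\theta=2/3$. There is $\bar\eta>0$, depending only on $\theta$ and $\beta$, such that the following holds for all sufficiently small $\varepsilon$. For every randomized algorithm that makes at most $\varepsilon^{-3\theta+\beta}$ oracle calls, there is a function $f$, in some finite dimension, such that:

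1. $f$ satisfies Assumption 2.1 with $\rho=\ell=1$, its gradient is $1$-Lipschitz, and $\Delta'\le1$ at $z_0=0$.
2. With probability at least $2/3$, the output $x$ has $\|\nabla\mathcal F(x)\|>\varepsilon$ and $\|\nabla E(x)\|>\varepsilon$.

*Proof.* Choose $L$ with $3(a+3)/(L+a+3)<\beta$. Let $k$ be the largest integer with $\sigma^{L+a+3}\le1/\varepsilon$. For small $\varepsilon$, the rank of $e_\emptyset$ is
$$T=k^LK\ge c\,\sigma^{3\theta L}>\varepsilon^{-3\theta+\beta}.$$

*Part 1.* Divide (4.1) by the absolute constant of Lemma 4.1. This makes $\nabla f$ and $\nabla^2f$ $1$-Lipschitz, and changes only the constants in Lemmas 4.3 and 4.4. By Lemmas 4.1 and 4.2,
$$\mathcal F\ge-C\lambda_0,\qquad|\mathcal F(0)|+|f(0,0)|\le C\lambda_0,\qquad\|\nabla_xf(0,0)\|\le C\lambda_0/t_0.$$
Thus $\Delta'\le1$ for small $\varepsilon$.

If $\theta>2/3$, then $a(1-2p/3)=4$. Lemma 4.4 gives $h\le C(\sigma^{-1}+\bar\eta^{3/2-p})\eta^p\le\eta^p/2$ for small $\bar\eta$ and $\varepsilon$. If $\theta=2/3$, it gives $h\le C\sigma^3\eta^{3/2}$, and $\sigma^3=o(\varepsilon^{-\beta})$. This proves Assumption 2.1(4).

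*Part 2.* Draw the hidden vectors as a uniformly random orthonormal family. Pad the run with dummy queries so that $(x,0)$, where $x$ is the output, is query number $T$.

Consider the simulated run in which query $t$ is answered by $f^{(t)}$. Its $t$th query depends only on the algorithm's randomness and on the hidden vectors of rank below $t$. Given these, every other hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-N_0$, where $N_0$ is the number of hidden vectors.

By Markov's inequality, a given block violates the missing condition for a given such vector with probability at most $1/(\tau^2(d-N_0))$. The numbers of queries, blocks and hidden vectors do not depend on $d$. So for large $d$, with probability at least $2/3$, every query $t\le T$ misses all vectors of rank at least $t$.

On this event, Lemma 4.5 and induction show that the real and simulated runs coincide. In particular, the output misses $e_\emptyset$. By averaging, there is a fixed family for which the output misses $e_\emptyset$ with probability at least $2/3$.

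For such an output, Lemma 4.3 gives $\|\nabla\mathcal F(x)\|\ge c\,\sigma^{a/3}\varepsilon>2\varepsilon$. By Lemma 4.2, $\nabla\mathcal F$ has Lipschitz constant at most $C\lambda_0/t_0^2\le1$. Since $\nabla E(x)=\nabla\mathcal F(x^+(x))$ and $\|x-x^+(x)\|=\|\nabla E(x)\|/2$, we get $\|\nabla\mathcal F(x)\|\le\frac32\|\nabla E(x)\|$. Hence $\|\nabla E(x)\|>\varepsilon$. ∎

**Remark 4.1.** For $\theta>2/3$, no problem constant in Theorem 4.1 depends on $\varepsilon$. Hence no dimension-free bound $\mathcal O(\varepsilon^{-s})$ with $s<3\theta$ holds, whatever its dependence on those constants. For $\theta=2/3$, letting $\beta\to0$ rules out every bound $\mathrm{poly}(1/\mu)\,\varepsilon^{-s}$ with $s<2$.

## 5 Conclusions

The guarantee of Chen, Xu and Zhang holds without concavity and without a Lipschitz gradient. Under a PL inequality, the coupled homogeneous iteration reaches a second-order stationary point with the optimal leading term $\bar\kappa^{3/4}\sqrt\rho\,\Delta\,\varepsilon^{-3/2}$. The order $\varepsilon^{-3/2}$ holds for every Łojasiewicz exponent below $2/3$. Above $2/3$, the optimal exponent for first-order stationarity is $3\theta$.

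The lower bound leaves a factor $\varepsilon^{-\beta}$ with $\beta$ arbitrarily small, and it does not settle $\theta=2/3$ with $\mu$ fixed. We have also counted only full Hessian evaluations. The Hessian-vector product cost of a Lanczos implementation remains to be determined.

## References

1. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
2. J.-H. Chen, Z. Xu, H.-L. Zhang. A homogeneous second-order descent ascent algorithm for nonconvex-strongly concave minimax problems. arXiv:2602.14058.
3. Z. Chen, Z. Hu, Q. Li, Z. Wang, Y. Zhou. A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. arXiv:2110.07098.
4. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.
5. Y. Guo, Z. Xu. An order-optimal second-order algorithm for nonconvex–concave minimax optimization. arXiv:2612.42152.
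6. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
7. J. Li, L. Zhu, A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: primal-dual balancing and iteration complexity analysis. arXiv:2209.10825.
8. T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
9. L. Luo, Y. Li, C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. NeurIPS, 2022.
10. B. Ma, N. Xiao, J. Zhang. A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2606.07003.
11. M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
12. S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.
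13. Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
14. Y. Wang, G. Zhang, J. Ba. On solving minimax optimization locally: a follow-the-ridge approach. ICLR, 2020.
15. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
16. T. Yao, Z. Xu. Two trust region type algorithms for solving nonconvex-strongly concave minimax problems. arXiv:2402.09807.
17. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.
18. C. Zhang et al. A homogeneous second-order descent method for nonconvex optimization. *Math. Oper. Res.*, 2025.
19. F. Zhang, H. Zhang, W. Wu, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771.
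20. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
21. Q. Zhou, L. Chen, L. Luo, C. Liu. Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345.
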